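# The limits of pooling in distribution-free quantile segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiscale quantile segmentation controls false change-points under independence alone, and for one series it detects jumps at the Gaussian rate. We show that these two properties become incompatible when small jumps are pooled. Consider $d$ independent series of length $n$ with a common change-point in the middle half, and tests that are valid whenever each series has a constant quantile. If the data are in fact Gaussian, the smallest detectable root mean square jump has the Gaussian order $n^{-1/2}d^{-1/4}$ for $d\le n$. For $n^{1+\epsilon}\le d\le n^{1/\epsilon}$ it has order $(n\log n)^{-3/4}$, up to a factor $(\log\log n)^3$, regardless of $d$. The lower bound holds even if the location and sizes of the jumps are known, and it also limits the number of segments that can be certified in a single series. It follows from an explicit mixture of distributions without any quantile change that is almost indistinguishable from a Gaussian model with a change.

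## 1 Introduction

Jula Vanegas, Behr and Munk (2022) introduced *multiscale quantile segmentation* (MQS). In their quantile segment regression model (QSR-model), the observations are independent and their $\beta$-quantiles form a step function with $S$ segments. Nothing else is assumed, so every observation may have its own distribution. Their estimator nevertheless satisfies

$$\mathbb P(\hat S>S)\le\alpha\quad\text{throughout the QSR-model},\tag{1}$$

and it finds all jumps under a condition that is optimal up to constants for Gaussian noise. They propose an extension to componentwise quantiles of multivariate data, and point to a computational obstacle.

We show that there is also a statistical obstacle, and we determine its size. The reason for analysing many series together is that jumps too small to be seen in any one of them can be detected jointly. With a known Gaussian noise law, the detectable jump decreases polynomially in the number of series. Under a guarantee like (1), this gain stops.

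**Model.** Fix $\beta\in(0,1)$ and $\alpha\in(0,1/2)$. We observe independent variables $Z_{ij}$, where $i\le n$ is time and $j\le d$ labels the series. The null hypothesis $\mathcal P_0$ is that there are $\theta_1,\dots,\theta_d$ with

$$\mathbb P(Z_{ij}\le\theta_j)=\beta\quad\text{for all }i,j.$$

A test is *honest* if its rejection probability is at most $\alpha$ throughout $\mathcal P_0$. We evaluate power at the Gaussian alternatives

$$Z_{ij}=\theta_j-\Delta_j\mathbf 1\{i\le\tau\}+e_{ij},\qquad n/4\le\tau\le3n/4.\tag{2}$$

The $e_{ij}$ are i.i.d. with density $f(z)=\varphi(z+z_\beta)$, where $z_\beta=\Phi^{-1}(\beta)$, so their $\beta$-quantile is zero. Let $\Delta^*(n,d)$ be the infimum of all $\Delta$ for which some honest test has power at least $1-\alpha$ against every alternative (2) with $d^{-1}\sum_j\Delta_j^2\ge\Delta^2$.

If the level is required only for the Gaussian noise in (2), the corresponding quantity has the classical order $n^{-1/2}d^{-1/4}$ for all $d$ (Ingster and Suslina, 2003).

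### 1.1 Main results

Throughout, $c,C,n_0$ are positive constants that may change from line to line. They depend only on $\alpha,\beta$ and, where it occurs, $\epsilon$. We always assume $n\ge n_0$.

**Theorem 1.1 (Detection boundary).** If $\log(nd)\le n^{1/3}$, then

$$c\left\{n^{-1/2}d^{-1/4}+\big(n\log(nd)\big)^{-3/4}\right\}\le\Delta^*(n,d)\le C\left\{n^{-1/2}d^{-1/4}+n^{-3/4}\right\}.$$

Thus honesty costs only a constant factor for $d\le n$. Beyond this point, further series help at most logarithmically. For polynomial $d$, the power of the logarithm in the lower bound is the correct one.

**Theorem 1.2 (Saturation level).** Let $\epsilon\in(0,1/2)$ and $n^{1+\epsilon}\le d\le n^{1/\epsilon}$. Then

$$c\,(n\log n)^{-3/4}\le\Delta^*(n,d)\le C\,(n\log n)^{-3/4}(\log\log n)^3 .$$

For $d=n^3$, for example, the Gaussian boundary is $n^{-5/4}$, and every honest test needs jumps larger by a factor $n^{1/2-o(1)}$.

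Placing the series end to end gives a gap in the original univariate problem.

**Corollary 1.3 (Counting segments).** Let $n$ be even, $N=nd$ and $\log N\le n^{1/3}$. Concatenate the series (2), with $\tau=n/2$, all $\Delta_j=\Delta\in(0,1]$, and independent levels $\theta_j\sim\mathcal N(jN,1/n)$. Almost surely the signal has $2d$ segments. With probabilities averaged over the levels:

1. If $\Delta\le c(n\log N)^{-3/4}$, every estimator with property (1) has $\mathbb P(\hat S>d)\le\alpha+3/n$.
2. If $\Delta\ge CN^{-1/2}$, there is an estimator with $\mathbb P(\hat S>d)\ge1-\alpha$ that satisfies $\mathbb P(\hat S>S)\le\alpha$ for all step functions observed in the Gaussian noise of (2).

The two thresholds differ polynomially when $n=N^a$ with $0<a<2/3$. This does not conflict with the theory of MQS, which concerns jumps that are detectable one at a time.

### 1.2 Related work

MQS builds on Frick, Munk and Sieling (2014). Later sign-based methods include those of Fryzlewicz (2024) and Liu and Li (2024). Jang and Walther (2024) obtain sharp Gaussian constants for detecting individual change-points. Hore and Ramdas (2026) give conformal lower confidence bounds for the number of distributional changes.

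For many series, Liu, Gao and Samworth (2021) determine the Gaussian minimax testing rate. Li, Chen, Wang and Yu (2023) treat heavy-tailed noise with unit variances and bounded moments. With more than four moments, their rate for dense changes is the Gaussian one up to iterated logarithms. In our problem the observed noise is Gaussian, and the whole loss comes from the null hypothesis. To our knowledge, no earlier lower bound for this problem exceeds the Gaussian one.

The levels $\theta_j$ are incidental parameters in the sense of Neyman and Scott (1948), and $n^{-3/4}$ is the order of the remainder of Bahadur (1966) and Kiefer (1967). In panel quantile regression, this remainder led Kato, Galvao and Montes-Rojas (2012) to require $d^2\ll n$, up to logarithms. Galvao, Gu and Volgushev (2020) showed that it averages out over stationary series with smooth densities. We show that under independence alone no procedure can average it out (Remark 2.3). Rosen (2012) and Khan and Tamer (2026) study the related question of identification from quantile restrictions in panels.

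Several of our tools have precedents:

- Hiding high frequencies under a Gaussian convolution is the device of Carroll and Hall (1988) and Fan (1991).
- Deconvolving kernels are due to Stefanski and Carroll (1990).
- Optimizing over plausible nuisance values follows Berger and Boos (1994).
- The product in Section 2.2 is a betting statistic, as in Waudby-Smith and Ramdas (2024).
- The integration by parts in Appendix A.4 is the one behind the van Trees inequality (Gill and Levit, 1995).

## 2 Theory

Section 2.1 gives the lower bound. Sections 2.2 and 2.3 give the tests for Theorems 1.1 and 1.2. Proofs are in Appendix A.

### 2.1 Gaussian signals as mixtures without a change

For $\delta\in\mathbb R^n$ and $\mu\in\mathbb R$, let $\bar P_{\mu,\delta}$ be the law of $(\theta+\delta_i+e_i)_{i\le n}$. Here the $e_i$ are i.i.d. with density $f$, and $\theta\sim\mathcal N(\mu,1/n)$ is independent of them.

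**Theorem 2.1 (Mixture representation).** Let $k\ge\log n$ and $1\le L\le\sqrt{nk}$. Suppose that

$$\|\delta\|_2^2\le\frac{cL}{nk^2},\qquad\|\delta\|_\infty\le\frac{c}{n^{1/2}k^{3/2}}.$$

Then $\bar P_{\mu,\delta}$ is within total variation distance $3e^{-k}$ of a mixture of product distributions. In each of these products, the $n$ marginals have the same $\beta$-quantile and positive densities bounded by $CL$.

Since the densities are positive, the quantiles are unique, and each component is a QSR-model with one segment. The profile $\delta$ need not be a step function.

The construction moves each quantile back to $\theta$ by a complex-valued perturbation with only high *positive* frequencies. Products of such perturbations again have only high frequencies. Averaging over $\theta$ therefore removes interactions of all orders at once. We then write the real part of the product as an almost positive mixture of probability distributions.

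**Corollary 2.2.** Let $k=\log(nd)\le n^{1/3}$ and $1\le L\le\sqrt{nk}$. Fix $\tau$, real numbers $\mu_j$, and jumps with $\max_j|\Delta_j|\le c\sqrt L/(nk)$. Suppose a test has level $\alpha$ on the members of $\mathcal P_0$ with positive marginal densities bounded by $CL$. Then its power at (2), averaged over independent $\theta_j\sim\mathcal N(\mu_j,1/n)$, is at most $\alpha+3/n$.

The choice $L=\sqrt{nk}$ gives the threshold $(nk)^{-3/4}$. The choice $L=1$ shows that even with uniformly bounded densities, jumps below $c/(n\log(nd))$ cannot be detected.

**Remark 2.3.** The jumps may all be equal. Consider a confidence interval for a common quantile shift that has coverage $1-\alpha$ under independence alone. At $\Delta=c(nk)^{-3/4}$, it contains both $0$ and $\Delta$ with average probability at least $1-2\alpha-3/n$. Within the range of Corollary 2.2, length of order $(nd)^{-1/2}$ at Gaussian data therefore requires $d\le C\sqrt n\,k^{3/2}$.

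### 2.2 A pooled sign test

Let $m=\lfloor n/32\rfloor$. From each series we take two disjoint groups of observations. Each group consists of five disjoint batches of size $m$: a batch $X$ from the first quarter of the series, and batches $Y,V^0,V^+,V^-$ from the last quarter. For a batch $V$, put

$$R_V(t)=\sum_{i=1}^m(\mathbf 1\{V_i\le t\}-\beta).$$

Also put

$$\xi_i(t)=\mathbf 1\{X_i\le t\}-\mathbf 1\{Y_i\le t\},\qquad D(t)=\sum_{i=1}^m\xi_i(t).$$

We write $[x]_M=\max\{-M,\min(x,M)\}$ and $\operatorname{osc}_Jh=\sup_Jh-\inf_Jh$.

Both tests begin with a *screening step* that compares MQS-type confidence intervals. With $q=\{(m/2)\log(8d/\alpha)\}^{1/2}$, it rejects if $\{t:|R_X(t)|\le q\}$ and $\{t:|R_Y(t)|\le q\}$ are disjoint in the first group of some series.

Both tests then compute a statistic $A$ from the first group and a statistic $B$ from the second, such that

$$\mathbb EA\le0\le\mathbb EB\quad\text{under }\mathcal P_0.\tag{3}$$

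By independence, $U=AB$ has nonpositive mean under $\mathcal P_0$. We write $U_j$ for its value in series $j$.

For the first test, let $\rho=m^{-1/4}$, $M=C_1d^{1/4}$ and $\gamma=c_1/M^2$, with $C_1\ge1$ large and $c_1\le1/18$ small. Define

$$A^\circ=\inf_t\left\{\frac{D(t)}{\sqrt m}+\rho\frac{R_Y(t)^2}{m}\right\}-\rho,\qquad B^\circ=\sup_t\left\{\frac{D(t)}{\sqrt m}-\rho\frac{R_Y(t)^2}{m}\right\}+\rho,$$

and set $A=[A^\circ]_M-2/M$ and $B=[B^\circ]_M+2/M$. The test rejects if the screening step does, or if $\prod_j(1+\gamma U_j)\ge2/\alpha$. Sorting computes it in time $O(nd\log n)$.

**Theorem 2.4.** This test is honest. If $\log(nd)\le n^{1/3}$, its power at (2) is at least $1-\alpha$ whenever $n\sum_j\Delta_j^2\ge C(\sqrt d+d/\sqrt n)$.

### 2.3 A reweighted test

The first test pays for the oscillation of $D$ over the plausible values of $\theta$, which has order $m^{1/4}$. The second test reduces this cost in two ways, at the price of a larger variance. Deconvolution shortens the window of plausible values, and leave-one-out weights flatten the process within it. Put

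$$\Gamma=n^{\epsilon/20},\quad k=c_2\log n,\quad r=\lceil\log_2k\rceil,\quad w=\frac{C_2r}{\sqrt{mk}},\quad a=\sqrt{\frac{k}{mwr}},$$

with $c_2$ small and $C_2$ large.

**The window.** Let $u$ be the mean of $V^0$ plus $z_\beta$, and let $I=[u-w,u+w]$. Let $I_0$ be the smallest interval containing $I$ and $\{t:|R_{V^0}(t)|\le\sqrt{m\log m}\}$. With $s=\sqrt{m\beta(1-\beta)}$ and the function $H$ of Lemma A.3, define

$$J=H\big(R_{V^+}(u+w)/s\big)\,H\big(-R_{V^-}(u-w)/s\big).$$

The conditional mean of $J$ acts as an approximate indicator of $\theta\in I$.

**The weights.** Divide $(u-w,u+w]$ into $2^r$ equal cells, each open on the left. Let $h_1,\dots,h_{2^r}$ be the Haar basis of the step functions on these cells. It includes the indicator of the window, and is scaled to take values in $\{0,\pm1\}$. Let $\zeta_1,\dots,\zeta_{2^r}$ be i.i.d. with density proportional to $(1-|\zeta|)^r$ on $[-1,1]$. Put

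$$y=a\sum_b\zeta_bh_b,\qquad y_i=y(X_i)-y(Y_i),\qquad\Omega_i=\mathbb E_\zeta\prod_{l\ne i}(1+y_l).$$

Call the pair $l$ *active* if $X_l\in I$ or $Y_l\in I$, and let $\nu_i$ count the active pairs other than $i$. With $\chi(x)=\min\{1,(2-x/\sqrt m)_+\}$, define

$$\tilde\Omega_i=\min(\Omega_i,\Gamma)\,\chi(\nu_i),\qquad T(t)=\sum_i\xi_i(t)\tilde\Omega_i,\qquad\bar T(t)=[T(t)]_{\Gamma\sqrt m\log m}.$$

**The test.** Set

$$A=J\inf_I\bar T-6k^{-2}\operatorname{osc}_{I_0}\bar T-1,\qquad B=J\sup_I\bar T+6k^{-2}\operatorname{osc}_{I_0}\bar T+1.$$

Reject if the screening step does, or if $\sum_jU_j>\Gamma^6m\sqrt{2d\log(2/\alpha)}$.

**Theorem 2.5.** Let $n^{1+\epsilon}\le d\le n^{1/\epsilon}$. This test is honest. Its power at (2) is at least $1-\alpha$ whenever $d^{-1}\sum_j\Delta_j^2\ge C(n\log n)^{-3/2}(\log\log n)^6$.

## 3 Discussion

A componentwise extension of MQS that keeps its guarantee cannot attain the Gaussian detection rate once $d$ is polynomially larger than $n$. The lower bound remains valid if the null hypothesis also allows dependence between series. The upper bounds use independence between series. The test of Section 2.3 serves to identify the rate and is not intended for practical sample sizes.

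Some gaps remain. Theorem 1.2 leaves a factor $(\log\log n)^3$. For $d>n$ outside its range, Theorem 1.1 leaves a factor of at most $\log^{3/4}(nd)$. We have not matched Corollary 2.2 for small $L$. Finally, our construction uses distributions that vary from one observation to the next, and we make no claim for narrower null hypotheses that exclude this.

## Appendix A Proofs

### A.1 Auxiliary results

We use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality $\mathbb P(\sqrt m\|\hat F-F\|_\infty>x)\le2e^{-2x^2}$ for the empirical distribution function of $m$ i.i.d. variables (Massart, 1990). When considering one series under (2), we drop the index $j$ and write

$$F(t)=\Phi(t-\theta+z_\beta+\Delta),\qquad G(t)=\Phi(t-\theta+z_\beta)$$

for the distribution functions before and after the change.

**Lemma A.1.** Let $(V_i,c_i)$, $i\le m$, be i.i.d. with $|c_i|\le2$. Let $\mathcal J$ be an interval with $\mathbb P(V_1\in\mathcal J)\le\pi$. Let $O$ be the oscillation over $\mathcal J$ of the centred version of $t\mapsto\sum_ic_i\mathbf 1\{V_i\le t\}$. Then $\|O\|_2\le C\sqrt{m\pi}$, and $\|O\|_p\le C\sqrt{p(m\pi+p)}$ for $p\ge2$.

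*Proof.* Symmetrize and condition on the data. Let $\nu$ be the number of $V_i$ in $\mathcal J$. After ordering these points, the increments are differences of partial sums of $\nu$ Rademacher variables with weights bounded by $2$. The inequalities of Lévy and Khintchine give $\|O\|_p\le C\sqrt p\,\|\sqrt\nu\|_p$. Finally, $\mathbb E\nu\le m\pi$ and $\|\nu\|_{p/2}\le C(m\pi+p)$. ∎

**Lemma A.2.** The screening step has level $\alpha/2$ on $\mathcal P_0$. If $\log(nd)\le n^{1/3}$, its power at (2) is at least $1-\alpha$ unless

$$\max_j|\Delta_j|\le C\sqrt{\log(2d)/n}.\tag{4}$$

*Proof.* Under $\mathcal P_0$, Hoeffding's inequality shows that each of the $2d$ sets misses its $\theta_j$ with probability at most $\alpha/(4d)$.

Under (2), fix a series. By DKW, with probability at least $1-\alpha/2$ every common point $t$ of the two sets satisfies $|F(t)-\beta|\le2q/m$ and $|G(t)-\beta|\le2q/m$. Since $q/m$ is small, this forces $|\Delta|\le Cq/m$. ∎

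**Lemma A.3.** Let $k,r,s$ be as in Section 2.3, with $e^k\le\Gamma^{1/2}$, and put $x_0=2er/\sqrt k$. There is a function $H$ with $|H|\le Ce^k$ and the following property. Let $W_1,\dots,W_m$ be independent Bernoulli variables whose means are all at least $\beta$ or all at most $\beta$. Let $Z=\pm s^{-1}\sum_i(W_i-\beta)$ and $x=\mathbb EZ$. Then

$$0\le\mathbb EH(Z)\le2,\qquad\mathbb EH(Z)\le3k^{-2}\ \text{ if }x\le0,\qquad\mathbb EH(Z)\ge\tfrac12\ \text{ if }x\ge x_0.$$

*Proof.* Let $\Upsilon$ have density proportional to $(\sin z/z)^{2r}$. Let $K$ and $h$ be the density and distribution function of $x_0+2r\Upsilon/\sqrt k$. Then $h(x_0)=1/2$. Since $\int(\sin z/z)^{2r}dz\ge c/\sqrt r$, we also have

$$h(0)=\mathbb P(\Upsilon\le-e)\le Ce^{-2r}\le k^{-2}.$$

The Fourier transform $\hat K$ is supported in $[-\sqrt k,\sqrt k]$, with $|\hat K|\le1$ and $|\hat K'|\le C$. Let $K^\sharp$ be the real function with Fourier transform $\hat K(v)e^{v^2/2}$. Then $K^\sharp*\varphi=K$, and Plancherel's identity gives $\|(1+|z|)K^\sharp\|_2\le Ce^k$. By Cauchy–Schwarz,

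$$\|K^\sharp\|_1\le Ce^k,\qquad\int_{|z|>z_0}|K^\sharp|\le Ce^kz_0^{-1/2}.\tag{5}$$

Define $H(z)=k^{-2}+\int_{-\infty}^zK^\sharp$. Then

$$\mathbb EH(Z)-k^{-2}-h(x)=\int K^\sharp(z)\{\mathbb P(Z>z)-\Phi(x-z)\}\,dz.\tag{6}$$

The means lie on one side of $\beta$, so $\operatorname{Var}Z=1+O(|x|/\sqrt m)$. If $|x|\le m^{1/4}$, the Berry–Esseen theorem bounds the expression in braces by $Cm^{-1/4}$. If $|x|>m^{1/4}$, Chebyshev's inequality and $\operatorname{Var}Z\le C$ bound it by $Cm^{-1/2}$ for $|z|\le m^{1/4}/2$.

In both cases, (5) shows that (6) has absolute value at most $Ce^km^{-1/8}\le k^{-2}$. Hence $h(x)\le\mathbb EH(Z)\le h(x)+2k^{-2}$. ∎

### A.2 Lower bounds

**Proof of Theorem 2.1.** Put $f_i(z)=f(z-\delta_i)$ and $\omega=4\sqrt{nk}$. Call an integrable function *balanced* if its integrals over $(-\infty,0]$ and $(0,\infty)$ are $\beta$ and $1-\beta$. In this proof, $c$ denotes only the constant in the hypothesis, which is chosen last.

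*Step 1: a complex correction.* For $\operatorname{Im}z\ge0$, define

$$\psi(z)=\frac{e^{\mathrm i\omega z}}{(1-\mathrm i\omega z)^2},\qquad\kappa_i=\frac{\beta-\int_{-\infty}^0f_i}{f_i(0)},\qquad g_i(z)=\kappa_i\{\psi'(z)-(z+z_\beta-\delta_i)\psi(z)\}.$$

On the real line $f_ig_i=\kappa_i(f_i\psi)'$, and $\psi(0)=1$. Hence $f_i(1+g_i)$ is balanced.

We have $|\kappa_i|\le C|\delta_i|$ and $|1-\mathrm i\omega z|^2\ge1+\omega^2|z|^2$. Also $\omega|\delta_i|\le4c/k$. Therefore, for small $c$,

$$|g_i(z)|\le C\omega|\delta_i|\,e^{-\omega\operatorname{Im}z}\left\{\frac1{1+\omega^2|z|^2}+\frac1{\omega^2}\right\}\le\frac12e^{-\omega\operatorname{Im}z}.\tag{7}$$

*Step 2: averaging removes the correction.* Let $\pi$ be the $\mathcal N(\mu,1/n)$ density and $\bar p$ the density of $\bar P_{\mu,\delta}$. For $z\in\mathbb R^n$, put

$$\tilde p(z)=\int\pi(\theta)\operatorname{Re}\prod_i\{f_i(1+g_i)\}(z_i-\theta)\,d\theta.$$

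Completing the square gives $\pi(\theta)\prod_if_i(z_i-\theta)=\bar p(z)\phi_z(\theta)$, where $\phi_z$ is a normal density with variance $1/(2n)$. Thus

$$\frac{\tilde p(z)}{\bar p(z)}-1=\operatorname{Re}\int\phi_z(\theta)\Big\{\prod_i(1+g_i(z_i-\theta))-1\Big\}d\theta.$$

The integrand is analytic on a neighbourhood of $\operatorname{Im}\theta\le0$ and has Gaussian decay in horizontal strips. Move the contour to $\operatorname{Im}\theta=-\omega/(2n)$. This multiplies $|\phi_z|$ by $e^{\omega^2/(4n)}=e^{4k}$. On the new contour, (7) gives $|g_i|\le e^{-8k}$. Since $n\le e^k$,

$$\|\tilde p-\bar p\|_1\le e^{4k}\{\exp(ne^{-8k})-1\}\le2e^{-3k}.\tag{8}$$

*Step 3: a signed mixture of null distributions.* Let $\eta(z)=(1+\omega^2z^2)^{-1}+1/L\le2$. Since $L\le\omega$, the integral of $f_i\eta$ over either half-line has order $1/L$. Rescaling $f_i\eta$ on each half-line therefore gives a balanced density $u_i$ with

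$$C_*^{-1}Lf_i\eta\le u_i\le C_*Lf_i\eta$$

for a constant $C_*\ge1$. Put $p=1/(8C_*L)$, so that $f_i\eta/(8C_*^2)\le pu_i\le f_i/4$. By (7), the choice $a_i=C\omega|\delta_i|$ with $C$ large ensures $|f_i\operatorname{Im}g_i|\le pa_iu_i/2$. With the convention $0/0=0$, define

$$q_i^0=\frac{f_i(1+\operatorname{Re}g_i)-pu_i}{1-p},\qquad q_i^{\pm1}=u_i\pm\frac{f_i\operatorname{Im}g_i}{pa_i}.$$

By Step 1, these are balanced probability densities. They are positive and bounded by $CL$.

Let $\sigma_1,\dots,\sigma_n$ be independent and take the values $0,1,-1$ with probabilities $1-p,p/2,p/2$. Direct expansion gives

$$\mathbb E\big[(1+\mathrm ia_i\sigma_i)q_i^{\sigma_i}\big]=f_i(1+g_i).$$

Hence, with $\mathcal W=\operatorname{Re}\prod_i(1+\mathrm ia_i\sigma_i)$,

$$\tilde p(z)=\int\pi(\theta)\,\mathbb E\Big[\mathcal W\prod_iq_i^{\sigma_i}(z_i-\theta)\Big]d\theta,\qquad\mathbb E\mathcal W=1.\tag{9}$$

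*Step 4: the negative weights are negligible.* We have

$$\mathcal W=\prod_i(1+a_i^2\sigma_i^2)^{1/2}\cos\Big(\sum_i\sigma_i\arctan a_i\Big).$$

The hypotheses give $p\sum_ia_i^2\le Cc/k$ and $\max_ia_i\le Cc/k$. For small $c$, it follows that $\mathbb E\mathcal W^2\le\exp(p\sum_ia_i^2)\le2$. By Bernstein's inequality,

$$\mathbb P(\mathcal W<0)\le\mathbb P\Big(\Big|\sum_i\sigma_i\arctan a_i\Big|>1\Big)\le2e^{-2k}.$$

Cauchy–Schwarz now gives $\mathbb E\mathcal W_-\le2e^{-k}$.

Replace $\mathcal W$ in (9) by $\mathcal W_+/\mathbb E\mathcal W_+$. The result is a probability mixture of the required kind, at $L^1$ distance at most $2\mathbb E\mathcal W_-\le4e^{-k}$ from $\tilde p$. Together with (8), this proves the theorem. ∎

**Proof of Corollary 2.2.** Apply Theorem 2.1 to each series, with $\delta_i=-\Delta_j\mathbf 1\{i\le\tau\}$. The condition on $\|\delta\|_2$ is immediate. The condition on $\|\delta\|_\infty$ holds because $k\le n^{1/3}$ gives

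$$\sqrt L/(nk)\le(nk)^{-3/4}\le n^{-1/2}k^{-3/2}.$$

The product of the $d$ mixtures is a mixture of null distributions. Its total variation distance from the averaged alternative is at most $3de^{-k}=3/n$. ∎

**Proof of Corollary 1.3.** Every component of the mixture just used has at most $d$ segments after concatenation. Part 1 is therefore Corollary 2.2, with $L=\sqrt{nk}$, applied to the test $\mathbf 1\{\hat S>d\}$.

For part 2, set $\hat S=d+1$ if both of the following hold, and $\hat S=1$ otherwise:

- At each of the $d-1$ junctions, the two adjacent observations differ in absolute value by more than $\sqrt2z_{1-\alpha/2}$.
- The sum over all second halves exceeds the sum over all first halves by more than $\sqrt Nz_{1-\alpha}$.

Overestimation requires $S\le d$. In that case either some junction is not a change-point, or all $d$ blocks are constant. Either way, one of the two conditions has probability at most $\alpha$.

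For the signal in the corollary, the first condition holds with probability $1-o(1)$. The difference of sums has law $\mathcal N(N\Delta/2,N)$, which gives the stated power. ∎

### A.3 Proof of Theorem 2.4

*Level.* Under $\mathcal P_0$,

$$A^\circ\le A_\theta:=D(\theta)/\sqrt m+\rho R_Y(\theta)^2/m-\rho.$$

The indicators at $\theta$ are i.i.d. Bernoulli, so $\mathbb EA_\theta\le0$ and $\mathbb EA_\theta^2\le5$. Clipping is monotone, and $|[x]_M-x|\le x^2/(4M)$. Hence $\mathbb EA\le0$. The same argument gives $\mathbb EB\ge0$.

Since $|\gamma U_j|\le9c_1\le1/2$, the product $\prod_j(1+\gamma U_j)$ is nonnegative and has mean at most one. Markov's inequality and Lemma A.2 give level $\alpha$.

*Bias under the alternative.* By Lemma A.2 we may assume (4). In particular, $|\Delta|\le\rho$. Put $b=\sqrt m(F-G)(\theta)$, so that $|b|\asymp\sqrt m|\Delta|$. We claim that

$$\mathbb E\sup_t\big\{|D(t)-D(\theta)|/\sqrt m-\rho R_Y(t)^2/m\big\}\le C\rho.\tag{10}$$

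Let $v(t)=\sqrt m|G(t)-\beta|$ and $Q=\sup_t|R_Y(t)-\mathbb ER_Y(t)|/\sqrt m$. Then $R_Y(t)^2/m\ge v(t)^2/2-Q^2$, and DKW gives $\mathbb EQ^2\le1$. We use half of the penalty $\rho v^2/2$ for the mean of $D$ and half for its fluctuation.

For the mean,

$$|\mathbb ED(t)-\mathbb ED(\theta)|/\sqrt m\le C\sqrt m|\Delta|\min(|t-\theta|,1)\le C|\Delta|v(t)\le\rho v(t)^2/4+C\rho.$$

For the fluctuation, let $O_l$ be the oscillation of $(D-\mathbb ED)/\sqrt m$ on the interval $\{v\le2^l\}$. This interval has probability at most $C2^l/\sqrt m$ under both $F$ and $G$. Lemma A.1 gives $\mathbb EO_l^2\le C2^l\rho^2$. The contribution of the fluctuation to (10) is therefore at most

$$\mathbb EO_0+\sum_{l\ge1}\mathbb E(O_l-\rho4^{l-2})_+\le C\rho+\sum_{l\ge1}\frac{C2^l\rho^2}{\rho4^l}\le C\rho.$$

This proves (10). Together with $A^\circ\le A_\theta$, it gives $|\mathbb EA^\circ-b|\le C\rho$. DKW also gives $\mathbb E(A^\circ)^2\le C(1+b^2)$.

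By (4), $|b|/M$ is as small as we wish when $C_1$ is large. After clipping, we obtain

$$|\mathbb EA-b|\le|b|/10+C(\rho+1/M).$$

The same bounds hold for $B$. Consequently,

$$\mathbb EU_j\ge b_j^2/2-C(\rho^2+M^{-2}),\qquad\mathbb EU_j^2\le C(1+M^2b_j^2).$$

*Power.* Let $E=\sum_jb_j^2$. The logarithm of the product is at least $\sum_j(\gamma U_j-\gamma^2U_j^2)$. For small $c_1$, this sum has mean at least

$$\gamma\{E/4-C(\sqrt d+d\rho^2)\}$$

and variance at most $C(1+\gamma E)$. Suppose $E\ge C'(\sqrt d+d\rho^2)$ with $C'$ large. Then the mean is at least $\gamma E/8$, and $\gamma E\ge cC'$. Chebyshev's inequality gives power at least $1-\alpha$. ∎

### A.4 Proof of Theorem 2.5

All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform over the distributions considered. Put

$$\lambda=2a(r+1)=n^{-1/4+o(1)},\qquad\varrho=r^3m^{1/4}k^{-3/4}.$$

Then $|y_i|\le\lambda$. Let $\Pi=\prod_l(1+y_l)$ and $\Omega=\mathbb E_\zeta\Pi$. Let $\nu$ be the number of active pairs, and put $\tilde\Omega=\min(\Omega,\Gamma)\chi(\nu)$.

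*Step 1: deterministic bounds.* For an inactive pair, $\tilde\Omega_i=\tilde\Omega$. For an active pair, $\Omega/\Omega_i\in[1-\lambda,1+\lambda]$ and $|\chi(\nu_i)-\chi(\nu)|\le m^{-1/2}\le\lambda$. Hence $|\tilde\Omega_i-\tilde\Omega|\le2\lambda\Gamma$. All weights vanish if $\nu\ge2\sqrt m+1$. Therefore

$$|T(t)-\tilde\Omega D(t)|\le6\lambda\sqrt m\,\Gamma\quad\text{for all }t.\tag{11}$$

Also $|J|\le Ce^{2k}\le C\Gamma$, so $|A|,|B|\le\Gamma^3\sqrt m\le m$.

By (11), clipping changes $T(t)$ only if $|D(t)|>\sqrt m(\log m-1)$. Since $|T|\le m\Gamma$, Hoeffding's inequality gives, conditionally on $V^0$,

$$\mathbb E\bar T(t)=\mathbb ET(t)+o(1)\quad\text{whenever }|\mathbb ED(t)|\le\tfrac12\sqrt m\log m.\tag{12}$$

*Step 2: level.* Under $\mathcal P_0$, condition on $V^0$. Then $J$ and $\bar T$ are independent. The weight $\tilde\Omega_i$ does not involve the pair $i$, and $\mathbb E\xi_i(\theta)=0$. Thus $\mathbb ET(\theta)=0$, and (12) gives $\mathbb E\bar T(\theta)=o(1)$.

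At any threshold, the distribution functions of the series all lie on the same side of $\beta$. So Lemma A.3 applies. It gives $0\le\mathbb EJ\le4$, and $\mathbb EJ\le6k^{-2}$ if $\theta\notin I$.

If $\theta\in I$, we use $\inf_I\bar T\le\bar T(\theta)$. If $\theta\in I_0\setminus I$, we use $\inf_I\bar T\le\bar T(\theta)+\operatorname{osc}_{I_0}\bar T$. In both cases,

$$\mathbb E(A\mid V^0)\le-1+o(1).$$

Finally, $\mathbb P(\theta\notin I_0)\le2m^{-2}$ and $|A|\le m$. Hence $\mathbb EA\le0$, and likewise $\mathbb EB\ge0$. Since $|U_j|\le\Gamma^6m$, Hoeffding's inequality and Lemma A.2 give level $\alpha$.

*Step 3: moments of the weights.* Now assume (2) and, by Lemma A.2, also (4). Then $|\Delta|\le C\sqrt{\log n/m}$. We have $u\sim\mathcal N(\theta,1/m)$. By this and DKW, with probability $1-O(m^{-2})$,

$$I_0\subset\big[\theta-C\sqrt{\log n/m},\ \theta+C\sqrt{\log n/m}\big].\tag{13}$$

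In Steps 3–5 we condition on a value of $V^0$ that satisfies (13).

For every $\zeta$, orthogonality of the Haar functions gives $\int y^2\le2a^2w(r+1)$. Hence

$$m|\mathbb Ey_1|\le Cm\lambda|\Delta|w=o(1),\qquad m\,\mathbb Ey_1^2\le Ck,$$

where the last constant is absolute. It follows that $\mathbb E\Pi=1+o(1)$ and $\mathbb E\Pi^4\le e^{Ck}\le\Gamma$, provided $c_2$ is small. In particular, $\mathbb E\Omega^4\le\Gamma$. In the same way, $\mathbb E\Omega_1=1+o(1)$ and $\mathbb E\Omega_1^4\le\Gamma$.

*Step 4: oscillation before truncation.* Define

$$T^\circ(t)=\sum_i\xi_i(t)\Omega_i=\mathbb E_\zeta[\Pi D_\zeta(t)],\qquad D_\zeta(t)=\sum_i\frac{\xi_i(t)}{1+y_i}.$$

First let $t$ be a cell boundary. Then $\mathbf 1_{(u-w,t]}=\sum_bc_bh_b$, where $|c_b|\le1$ and at most $r+1$ coefficients are nonzero. The product rule, followed by integration by parts in $\zeta_b$, gives

$$T^\circ(t)-T^\circ(u-w)=\frac1a\sum_bc_b\,\mathbb E_\zeta\frac{\partial\Pi}{\partial\zeta_b}=\frac1a\,\mathbb E_\zeta\Big[\Pi\sum_bc_b\frac{r\operatorname{sign}\zeta_b}{1-|\zeta_b|}\Big].$$

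Since $\mathbb E(1-|\zeta_b|)^{-r}=r+1$, we have

$$\mathbb E\max_b(1-|\zeta_b|)^{-1}\le\{2^r(r+1)\}^{1/r}\le4.$$

Moreover, $\Pi\ge0$ and $\mathbb E\Pi=1+o(1)$ for each $\zeta$. The expected oscillation of $T^\circ$ over the cell boundaries is therefore at most $Cr^2/a\le C\varrho$.

Within the cells, fix $\zeta$ and change measure by $\Pi/\mathbb E\Pi$. The pairs remain i.i.d., with bounded marginal densities. The mean of $D_\zeta(t)$ becomes $m(F-G)(t)/(1+\mathbb Ey_1)$. Its oscillation on $I_0$ is at most $Cm|\Delta||I_0|\le C\log n$.

Apply Lemma A.1 to the $X$ and $Y$ terms separately, with $c_i=(1+y_i)^{-1}$ and $p=r$. The largest oscillation of $D_\zeta$ on the $2^r$ closed cells then has expectation at most

$$C\sqrt{r(mw2^{-r}+r)}+C\log n\le C\varrho.$$

The same argument applies to the whole interval $I_0$ with $p=2$, and also to $D$ under the original measure. Altogether,

$$\mathbb E\operatorname{osc}_IT^\circ\le C\varrho,\qquad\mathbb E\operatorname{osc}_{I_0}T^\circ+\|\operatorname{osc}_{I_0}D\|_2\le C(m\log n)^{1/4}.\tag{14}$$

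*Step 5: truncation.* Let $\mathcal B=\{\Omega>\Gamma/2\}\cup\{\nu>\sqrt m\}$. Outside $\mathcal B$ we have $\tilde\Omega_i=\Omega_i$ for all $i$, so $T=T^\circ$. Since $\mathbb E\nu\le Cmw=o(\sqrt m)$, Chernoff's bound and Step 3 give $\mathbb P(\mathcal B)\le C\Gamma^{-3}$.

Clipping does not increase oscillations. By (11), (14) and Cauchy–Schwarz,

$$\mathbb E[\mathbf 1_{\mathcal B}\operatorname{osc}_{I_0}\bar T]\le C\Gamma^{-1/2}\{(m\log n)^{1/4}+\lambda\sqrt m\}=o(\varrho).$$

Thus (14) holds with $\bar T$ in place of $T^\circ$.

Hölder's inequality gives $\mathbb E[\Omega_1\mathbf 1_{\mathcal B}]=o(1)$, so $\mathbb E\tilde\Omega_1=1+o(1)$. Put $b=m\varphi(z_\beta)\Delta$. By (12) and (13),

$$\mathbb E\bar T(u)=m(F-G)(u)\,\mathbb E\tilde\Omega_1+o(1)=b(1+o(1))+o(1).$$

Both $\inf_I\bar T$ and $\sup_I\bar T$ therefore have conditional mean $b(1+o(1))+O(\varrho)$.

*Step 6: power.* Let $\bar J=\mathbb EJ$ be the unconditional mean. By translation invariance, it is the same for all series. If $|u-\theta|\le w/2$ and $C_2$ is large, both arguments of $H$ have mean at least $x_0$. Lemma A.3 then gives $\mathbb E(J\mid V^0)\ge1/4$. This conditional mean is always nonnegative, so

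$$\bar J\ge\tfrac14\,\mathbb P(|u-\theta|\le w/2)\ge ck^{-1/2}.$$

In particular, $k^{-2}(m\log n)^{1/4}+1=o(\bar J\varrho)$.

Now average over $V^0$. The event on which (13) fails contributes $o(1)$. We find that both $\mathbb EA$ and $\mathbb EB$ are of the form $\bar J\{b(1+o(1))+O(\varrho)\}$. Hence

$$\mathbb EU_j\ge\bar J^2(b_j^2/2-C\varrho^2).$$

The signal condition says that $\sum_jb_j^2$ exceeds a large multiple of $d\varrho^2$. Thus

$$\sum_j\mathbb EU_j\ge d\bar J^2\varrho^2=d\,n^{1/2-o(1)}.$$

The ratio of this bound to $\Gamma^6m\sqrt d$ is at least $n^{\epsilon/2-3\epsilon/10-o(1)}$, which tends to infinity. Hoeffding's inequality completes the proof. ∎

### A.5 Proofs of Theorems 1.1 and 1.2

The upper bounds are Theorems 2.4 and 2.5. Corollary 2.2 with $L=\sqrt{nk}$ gives $\Delta^*\ge c(n\log(nd))^{-3/4}$, because $\alpha+3/n<1-\alpha$. This also proves the lower bound in Theorem 1.2.

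For the remaining, classical term, fix $\tau$, put all $\theta_j=0$, and choose $\Delta_j=\pm\Delta$ with independent fair signs. The $\chi^2$-divergence of this mixture from the Gaussian model without jumps is

$$\cosh(\tau\Delta^2)^d-1\le\exp(dn^2\Delta^4/2)-1.$$

For $\Delta=cn^{-1/2}d^{-1/4}$ with $c$ small, the total variation distance is below $1-2\alpha$. No honest test can then have power $1-\alpha$ against all these alternatives. ∎
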